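# Exact, Anytime-valid Inference from Dirichlet Process Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes-assisted confidence sequence keeps the parameter values whose posterior density exceeds $\alpha$ times their prior density. This rule is exact in parametric models without nuisance parameters, but its nonparametric use has relied on a Gaussian approximation. We prove that the Dirichlet process posterior needs no approximation. For bounded means and estimating equations, its prior-to-posterior ratio is dominated on every sample path by an explicit constant times a nonnegative martingale, provided the prior has a pseudo-observation at each extreme point of the range. The constant cannot be improved, and it equals one for the Bayesian bootstrap with these points added. It also bounds the loss in prior-expected log evidence against every valid procedure, at every stopping time. The proof rests on an identity between the posterior density and the wealth of a universal portfolio. As an application, we obtain Bayes-assisted, prediction-powered confidence sequences with finite-sample coverage.

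## 1 Introduction

Bayesian analyses are routinely updated as data arrive and stopped once the posterior looks conclusive. The frequentist consequences are well understood for a correct parametric model with no nuisance parameter. Prediction-powered inference (PPI; Angelopoulos et al., 2023a) poses a different problem. There is real prior knowledge, namely that a predictor is accurate, but there is no credible parametric model. Kilian et al. (2025) bring this knowledge into a confidence sequence through a Gaussian working likelihood. Their guarantee is asymptotic, and they ask for a nonasymptotic, nonparametric counterpart for bounded data. We show that the standard nonparametric posterior provides one.

To state the question, let $Y_1,Y_2,\ldots$ be i.i.d. in $[0,1]$ with mean $\mu\in(0,1)$. Write $\rho_0$ and $\rho_n$ for the prior and posterior densities of the mean, and consider
$$\{\theta:\rho_n(\theta)>\alpha\rho_0(\theta)\}.\tag{1}$$
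With a Gaussian likelihood and a plug-in variance, (1) is the Bayes-assisted interval of Kilian et al. (2025). When $\theta$ determines the law of the data, $\rho_0(\mu)/\rho_n(\mu)$ is a martingale and Ville's inequality gives time-uniform coverage. With nuisance parameters, the martingale property holds only on average over their conditional prior, which gives no guarantee for a particular distribution. In a nonparametric model, the nuisance parameter is the whole shape of that distribution.

Give the law of $Y$ a Dirichlet process prior with base measure $\delta_0+\delta_1+cH$, where $c\ge0$ and the probability measure $H$ are arbitrary. Our main result implies that, for every data distribution as above,
$$\Pr\Big(\rho_n(\mu)>\frac{\alpha}{K(\mu)}\,\rho_0(\mu)\ \text{ for all }n\Big)\ge1-\alpha,\qquad 1\le K(\mu)\le\frac\pi2(c+1).\tag{2}$$
The constant $K$ is explicit, and it is exactly the worst-case expectation of the stopped prior-to-posterior ratio. The case $c=0$ is particularly simple: *add the points $0$ and $1$ to the sample, and report the set on which the Bayesian bootstrap density of the mean exceeds $\alpha$. This is a $1-\alpha$ confidence sequence.*

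The result extends to vector estimating equations and to martingale dependence. We also prove four complements.

- Without mass at the boundary, for instance with a uniform base measure, there may be no valid constant.
- Standardising the mean by the variance gives a constant that tends to one, and an error probability that tends to $\alpha$, for informative and well-centred priors.
- No valid procedure gains more than $\log K$ in prior-expected log evidence, at any stopping time.
- In large samples, the set in (2) agrees with the interval of Kilian et al. (2025) at level $\alpha/K$, up to $o(1/\sqrt{n\log n})$.

Section 2 discusses earlier work. Section 3 gives the identity behind our results, and Section 4 derives validity and optimality from it. Section 5 treats PPI, and Section 6 discusses limitations. The proofs are in the Supplement.

## 2 Related Work

Confidence sequences from mixtures of likelihood ratios go back to Ville (1939) and Robbins (1970). Waudby-Smith and Ramdas (2020) use the prior-to-posterior form (1), which is the Bayes factor of Dickey (1971). With nuisance parameters, Bayes factors can fail under optional stopping (de Heide and Grünwald, 2021). Group-invariant models are the main known exception (Hendriksen et al., 2021), and even there the expectation bound can fail for stopping rules that see the full data (Pérez-Ortiz et al., 2024). Nor should a constant correction be taken for granted. In a Gaussian problem, Corenflos (2026) shows that anytime validity has an unbounded cost relative to the fixed-sample optimum.

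Exact confidence sequences for bounded means are usually built by betting (Waudby-Smith and Ramdas, 2024). Orabona and Jun (2024) and Ryu and Wornell (2024) use the universal portfolio of Cover (1991), and Orabona (2026) studies the choice of its mixing density. Kilian et al. (2026) choose the bets from a Bayesian predictive distribution and prove asymptotic log-optimality. Csillag et al. (2025) give exact prediction-powered e-values. All these methods are designed to be martingales or supermartingales. Our subject is the posterior density itself, and our optimality bound holds in finite samples against all e-processes.

The Dirichlet process and the Bayesian bootstrap are due to Ferguson (1973) and Rubin (1981). Their classical frequentist justification is asymptotic (Lo, 1987). Gaffke (2005) and Learned-Miller and Thomas (2019) introduced fixed-sample procedures based on Dirichlet weights with an added extreme point; see Zhu and Duchi (2026) for recent work on fixed-sample mean tests. We know of no earlier time-uniform, finite-sample guarantee for the posterior density of a Dirichlet process mean over all bounded distributions.

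Our proof combines two known tools. One is the quasi-invariance of the gamma process (Tsilevich et al., 2001), which is closely related to the identity of Cifarelli and Regazzini (1990). The other is the Kac–Rice change of variables, used for M-estimators by Skovgaard (1990). Barvinok and Rudelson (2024) approximate volumes of sections of an orthant through their analytic centre, which is a related idea for finitely many equally weighted atoms.

## 3 Dirichlet process posteriors and betting martingales

We first fix notation and then state the identity that links the two objects.

### 3.1 Background

**Definition 1.** Random sets $(\mathcal C_n)$ form a $1-\alpha$ *confidence sequence* for $\mu$ if $\Pr(\mu\in\mathcal C_n\text{ for all }n)\ge1-\alpha$. A nonnegative adapted process $(E_n)$ is an *e-process* for a set of laws if $\mathbb E[E_\tau\mathbf 1\{\tau<\infty\}]\le1$ under each of them, for every stopping time $\tau$.

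A candidate parameter value is assessed through scores $\psi_1,\psi_2,\ldots\in\mathbb R^d$, adapted to a filtration $(\mathcal F_n)$. For a mean, $\psi_n=Y_n-\theta$. Let $S$ be a simplex with vertex set $V=\{v_0,\ldots,v_d\}$ and with $0$ in its interior. Every bounded range lies in such a simplex. The null hypothesis is
$$\psi_n\in S\quad\text{and}\quad\mathbb E[\psi_n\mid\mathcal F_{n-1}]=0\qquad\text{for all }n.\tag{3}$$
Let $P^\circ=\sum_j\omega_j\delta_{v_j}$ be the unique law on $V$ with mean zero, and put $\omega=\min_j\omega_j>0$.

The admissible bets form the bounded open set $\Lambda=\{\lambda:1+\lambda\cdot v_j>0\text{ for all }j\}$. Since $\sum_j\omega_j(1+\lambda\cdot v_j)=1$, we have $0<1+\lambda\cdot y<1/\omega$ on $\Lambda\times S$. For a finite measure $A$ on $S$, define
$$W_n(\lambda)=\prod_{i=1}^n(1+\lambda\cdot\psi_i),\qquad w_A(\lambda)=\exp\int\log(1+\lambda\cdot y)\,A(dy).$$
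Under (3), the wealth $W_n(\lambda)$ is a nonnegative martingale, and so is any fixed mixture of these wealths. The function $w_A$ is the wealth earned on the pseudo-observations $A$.

We give the law $Q$ of the score a Dirichlet process prior $\Pi_A$ with base measure
$$A=\sum_{j=0}^d\delta_{v_j}+cH,\tag{4}$$
where $c\ge0$ and $H$ is a probability measure on $S$. Expectation under $\Pi_A$ is written $\mathbb E_A$. The posterior is $\Pi_{A_n}$, where $A_n=A+\sum_{i\le n}\delta_{\psi_i}$ again has the form (4). Write $g(Q)=\int y\,Q(dy)$.

**Definition 2.** A *scale* is a bounded, measurable, nonnegative function $s$ of $Q$ that is continuous in total variation and positive whenever $Q$ charges every vertex. The density of $g/s$ at zero is
$$\rho^s(A)=\lim_{\varepsilon\downarrow0}\frac{\Pi_A\big(|g(Q)|\le\varepsilon s(Q)\big)}{\mathrm{vol}_\varepsilon},$$
where $\mathrm{vol}_\varepsilon$ is the volume of a ball of radius $\varepsilon$. We write $\rho(A)$ when $s\equiv1$.

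This limit agrees with any version of the density that is continuous at zero.

### 3.2 An identity for the posterior density

Suppose that $Q$ charges every vertex, as it does $\Pi_A$-almost surely. The growth rate $\int\log(1+\lambda\cdot y)\,Q(dy)$ then has a unique maximiser $\lambda_Q\in\Lambda$, the Kelly bet. Set
$$Q^*(dy)=\frac{Q(dy)}{1+\lambda_Q\cdot y},\qquad D(Q)=\det\int\frac{yy^\top}{(1+\lambda_Q\cdot y)^2}\,Q(dy).$$
Here $Q^*$ is a probability measure with mean zero, familiar from empirical likelihood (Owen, 1988), and $D(Q)$ is the curvature of the growth rate at its maximum.

**Theorem 1 (Density–wealth identity).** *Let $A$ have the form (4) and let $s$ be a scale. Then $\rho^s(A)$ exists in $(0,\infty)$ and, for every measurable $\varphi:\Lambda\to[0,\infty)$,*
$$\rho^s(A)\int_\Lambda\varphi(\lambda)\,w_A(\lambda)\,d\lambda=\mathbb E_A\left[\frac{\varphi(\lambda_Q)\,s(Q^*)^d}{D(Q)}\right].\tag{5}$$

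Apply (5) to the posterior, for which $w_{A_n}=w_AW_n$. The left side is then the posterior density multiplied by a martingale. It remains to choose $\varphi$ so that the right side is at least one for all data.

The proof has two steps. First, dividing $Q$ by $1+\lambda\cdot y$ and renormalising multiplies the Dirichlet process law by an explicit factor. On the set $\{g=0\}$, that factor is $w_A(\lambda)$ whatever the shape of the distribution, which is why the nuisance parameter drops out. Second, exactly one $\lambda$ sends a given $Q$ to that set, and $D(Q)$ is the corresponding Jacobian.

## 4 Anytime validity of the posterior

### 4.1 The sharp constant

Let $B_n=\rho(A)/\rho(A_n)$ be the prior-to-posterior ratio at zero. With $J_0=\det\sum_j\omega_jv_jv_j^\top$, define
$$J(\lambda)=\frac{J_0}{\prod_j(1+\lambda\cdot v_j)},\qquad M_n=\frac{\int_\Lambda W_n\,w_{cH}\,d\lambda}{\int_\Lambda w_{cH}\,d\lambda}.$$
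Since $Jw_A=J_0w_{cH}$, Theorem 1 gives two expressions for the constant
$$K(A):=\rho(A)\,J_0\int_\Lambda w_{cH}\,d\lambda=\mathbb E_A\left[\frac{J(\lambda_Q)}{D(Q)}\right].\tag{6}$$

**Theorem 2 (Exact anytime validity).** *Let $A$ have the form (4).*

*(i) For every sequence of scores in $S$,*
$$B_n=\frac{K(A)}{K(A_n)}\,M_n\le K(A)\,M_n.\tag{7}$$
*Hence $B_n/K(A)$ is an e-process for (3), and under (3), $\Pr(B_n<K(A)/\alpha\text{ for all }n)\ge1-\alpha$.*

*(ii) We have $1\le K(A)\le(d+1)(c+1)\cdots(c+d)$, and $K(A)\le\pi(c+1)/2$ when $d=1$. Moreover, $K(A)=1$ if and only if $A$ is supported on $V$.*

*(iii) If the scores are i.i.d. from $P^\circ$, then*
$$\lim_{n\to\infty}\mathbb E[B_n]=K(A),\qquad\liminf_{u\to\infty}\,u\Pr\big(B_n\ge u\text{ for some }n\big)\ge\omega K(A).$$

By (iii), no smaller constant turns $B_n$ into an e-process. For coverage at all levels, the constant is sharp up to the factor $\omega$, which accounts for overshoot.

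For the mean of data in $[0,1]$, take the base measure $\delta_0+\delta_1+cH$ on $[0,1]$ and translate it by $-\theta$. The resulting $\rho_n(\theta)$ is the posterior density of the mean at $\theta$. The substitution $p=\theta\{1+\lambda(1-\theta)\}$ in (6) gives $K(\theta)=\rho_0(\theta)Z(\theta)$, where
$$Z(\theta)=\int_0^1\exp\left\{c\int\log\Big(\frac{px}{\theta}+\frac{(1-p)(1-x)}{1-\theta}\Big)H(dx)\right\}dp.\tag{8}$$

**Corollary 1 (Bounded means).** *Suppose that $Y_n\in[0,1]$ and $\mathbb E[Y_n\mid\mathcal F_{n-1}]=\mu\in(0,1)$ for all $n$. Then*
$$\mathcal C_{\alpha,n}=\{\theta\in(0,1):\rho_n(\theta)Z(\theta)>\alpha\}\tag{9}$$
*is a $1-\alpha$ confidence sequence for $\mu$.*

Since $K\ge1$, each $\mathcal C_{\alpha,n}$ also has posterior probability at least $1-\alpha$.

When $c=0$, we have $Z\equiv1$, and $\rho_n$ is the density of the average of $0,Y_1,\ldots,Y_n,1$ under uniform Dirichlet weights. This density is log-concave, so (9) is an interval. Further mass at the endpoints gives any Beta prior on the mean with parameters at least one, and (1) remains valid without correction. Other priors on the mean can be obtained by reweighting. Replacing $\rho_0$ by a density $h\rho_0$ multiplies $B_n$ by $\int h\rho_n\le\sup h$.

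Interior mass does require a correction. For example, let $H=\delta_\theta$ and $c>0$, and let the data be binary. Then $D(Q)=UJ(\lambda_Q)$, where $U\sim\mathrm{Beta}(n+2,c)$ is the posterior mass of the endpoints. Hence
$$B_n=\frac{(c+1)(n+1)}{n+c+1}\,M_n,$$
and $K(\theta)=c+1$. The linear growth in (2) is therefore unavoidable.

The mass at the boundary cannot simply be dropped either.

**Proposition 1 (Failure without boundary mass).** *Let $A$ be a nonzero finite base measure on $[0,1]$ with $\int\log(1/x)\,A(dx)<\infty$, such as a multiple of Lebesgue measure. Let $\theta\in(0,1)$ satisfy $0<\rho_0(\theta)<\infty$. For i.i.d. Bernoulli$(\theta)$ data,*
$$\sup_{u>1}\,u\Pr\big(\rho_0(\theta)/\rho_n(\theta)\ge u\text{ for some }n\big)=\infty.$$

### 4.2 Removing the constant by standardisation

Formula (6) compares the largest curvature allowed by the range with the curvature expected under the prior. Thus $K$ can be large when the prior expects a small variance, as it does for an accurate predictor. A change of parameter addresses this.

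Let $d=1$ and $S=[-a,b]$. Write $\widetilde\rho$ for $\rho^s$ with $s(Q)=\mathrm{var}(Q)$, and put $\widetilde B_n=\widetilde\rho(A)/\widetilde\rho(A_n)$. Let $h_-(\lambda)$ and $h_+(\lambda)$ be the smaller and the larger of $1-\lambda a$ and $1+\lambda b$. Define
$$K_\pm=\widetilde\rho(A)\int_\Lambda h_\pm w_{cH}\,d\lambda,\qquad M_n^\pm=\frac{\int_\Lambda W_n\,h_\pm w_{cH}\,d\lambda}{\int_\Lambda h_\pm w_{cH}\,d\lambda}.$$

**Theorem 3 (Standardised ratio).**

*(i) We have $K_-\le1\le K_+$ and, for every sequence of scores in $S$,*
$$K_-M_n^-\le\widetilde B_n\le K_+M_n^+.$$
*Hence $\widetilde B_n/K_+$ is an e-process for (3), and under (3), $\Pr(\widetilde B_n<K_+/\alpha\text{ for all }n)\ge1-\alpha$.*

*(ii) Consider a sequence of priors on a fixed $S$ with $c\to\infty$, $\int y\,H(dy)\to0$ and $\int y^2H(dy)$ bounded away from zero. Then $K_\pm\to1$. For i.i.d. scores from any fixed law on $S$ with mean zero and positive variance,*
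$$\Pr\big(\widetilde B_n\ge K_+/\alpha\text{ for some }n\big)\to\alpha.$$

The procedure is thus valid for every prior of the form (4), and it uses its whole error budget in the informative limit. The Gaussian construction works with $\mu/\sigma$. For the Dirichlet process, the parameter with this calibration property is the mean divided by the variance.

### 4.3 Finite-sample optimality

Extend $\mathbb E_A$ to the prior predictive law, under which $Q\sim\Pi_A$ and the scores are i.i.d. from $Q$. In this subsection, the filtration is the one generated by the scores.

**Theorem 4 (Optimality at every stopping time).** *Let $(E_n)$ be any e-process for the i.i.d. mean-zero laws on $S$. For every stopping time $\tau$,*
$$\mathbb E_A\left[\frac{E_\tau}{B_\tau}\mathbf 1\{\tau<\infty\}\right]\le1.$$
*In particular, if $\tau$ is finite almost surely under the prior predictive law, then*
$$\mathbb E_A\left[\log\frac{E_\tau}{B_\tau/K(A)}\right]\le\log K(A).$$
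*When $d=1$, the same holds with $\widetilde B$ and $K_+$ in place of $B$ and $K(A)$.*

The competitor may be tailored to both $A$ and $\tau$, and it need only be valid for i.i.d. data. Comparing an e-value with a Bayes factor in this way is standard (Grünwald et al., 2024; Larsson et al., 2025). What is new is that, by Theorems 2 and 3, a single valid process comes within a constant of this benchmark at all stopping times.

### 4.4 Large-sample form

Return to the setting of Corollary 1. Let $\widetilde\rho_n(\theta)$ and $\widetilde Z(\theta)=\int_\Lambda h_+w_{cH}\,d\lambda$ be computed after translation by $-\theta$. By Theorem 3, the sets $\widetilde{\mathcal C}_{\alpha,n}=\{\theta\in(0,1):\widetilde\rho_n(\theta)\widetilde Z(\theta)>\alpha\}$ also form a $1-\alpha$ confidence sequence.

**Theorem 5 (Agreement with the Gaussian formula).** *Let the $Y_i$ be i.i.d. in $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$. Let $\overline Y_n$ and $\widehat\sigma_n^2$ be the sample mean and variance, and define*
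$$I_n(e)=\left[\overline Y_n\pm\frac{\widehat\sigma_n}{\sqrt n}\sqrt{\log\frac{nZ(\mu)^2}{2\pi\alpha^2\sigma^2}+e}\,\right].$$
*Almost surely, there is a sequence $e_n\to0$ such that $I_n(-e_n)\subseteq\mathcal C_{\alpha,n}\subseteq I_n(e_n)$ for all large $n$. The same holds for $\widetilde{\mathcal C}_{\alpha,n}$, with $\sigma^2\widetilde Z(\mu)$ in place of $Z(\mu)$.*

Consider the interval in Theorem 3 of Kilian et al. (2025), at level $\alpha/K(\mu)$ and with a prior whose density at $\mu/\sigma$ is $\sigma\rho_0(\mu)$. Since $Z=K/\rho_0$, its endpoints differ from those of $\mathcal C_{\alpha,n}$ by $o(1/\sqrt{n\log n})$. An asymptotic confidence sequence is defined by its closeness to some exact one, which is generally unknown (Waudby-Smith et al., 2024). For bounded data, the Dirichlet process posterior supplies a computable one.

## 5 Exact, Bayes-assisted, prediction-powered inference

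Let $\theta^\star\in\mathbb R$ solve $\mathbb E[\ell'_{\theta^\star}(X,Y)]=0$, where $\ell'_\theta$ is a subgradient of a convex loss. Assume that $\ell'_\theta$, evaluated at labels or at predictions, lies in a known interval $[l_\theta,u_\theta]$ with $l_\theta<u_\theta$. This covers bounded means, as well as quantile and Huber losses with unbounded data. Only values of $\theta$ with $l_\theta\le0\le u_\theta$ need to be considered.

We observe i.i.d. labelled pairs $(X_n,Y_n)$ and an independent i.i.d. stream $(\widetilde X_j)$ with the law of $X$. At step $n$, the analyst uses the past to choose a predictor $f_n$, a power-tuning coefficient $\gamma_n\in[0,1]$ (Angelopoulos et al., 2023b) and a block size $R_n\ge1$. Let $\mathcal I_n$ index the next $R_n$ unlabelled inputs, and define the rectified score
$$\psi_{\theta,n}=\ell'_\theta(X_n,Y_n)-\gamma_n\Big\{\ell'_\theta(X_n,f_n(X_n))-\frac1{R_n}\sum_{j\in\mathcal I_n}\ell'_\theta(\widetilde X_j,f_n(\widetilde X_j))\Big\}.$$
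It lies in $S_\theta=[2l_\theta-u_\theta,\,2u_\theta-l_\theta]$, which has $0$ in its interior.

Choose a base measure $A_\theta$ of the form (4) on $S_\theta$, possibly using an independent pilot sample. To express the belief that the rectifier is small, centre $H$ at the pilot average of $\ell'_\theta(\widetilde X,f_1(\widetilde X))$. Let $B_{\theta,n}$ be the resulting prior-to-posterior ratio.

**Proposition 2 (Exact Bayes-assisted PPI).** *The sets $\{\theta:B_{\theta,n}<K(A_\theta)/\alpha\}$ form a $1-\alpha$ confidence sequence for $\theta^\star$, whatever the quality of the predictors and of the prior. The same holds for the standardised ratio of Theorem 3.*

No limit is required for the ratio of the two sample sizes. To compare widths, consider mean estimation with $Y,f(X)\in[0,1]$, a fixed predictor, $\gamma_n=1$ and $R_n=R$. Suppose that $\sigma_\Delta^2=\mathrm{var}(Y-f(X))$ and $\sigma_f^2=\mathrm{var}(f(X))$ are positive. The pseudo-labels $\theta-\psi_{\theta,n}$ do not depend on $\theta$ and are i.i.d. in $[-1,2]$. With a single prior on their law, Theorem 5 applies after rescaling and gives the half-width
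$$(1+o(1))\sqrt{\sigma_\Delta^2+\sigma_f^2/R}\,\sqrt{\log n/n}.$$
The Bayes-assisted PPI interval of Kilian et al. (2025) is a sum of two intervals and has leading coefficient $\sigma_\Delta+\sigma_f/\sqrt R$. The exact sequence is therefore asymptotically narrower, by a factor of up to $\sqrt2$. Its leading term equals that of their non-assisted interval.

## 6 Discussion

A Dirichlet process posterior for a bounded mean can be monitored continuously, with a frequentist error bound that holds for every distribution and every sample size. Some restriction on the tails is unavoidable for means (Bahadur and Savage, 1956), and we have treated bounded scores only. In several dimensions, the constant is sharp for the enclosing simplex and may be conservative for a smaller range.

We do not claim shorter intervals than betting can achieve. By (7), thresholding $M_n$ gives a subset of the posterior set, and $M_n$ inherits the bound of Theorem 4. The identity therefore also turns a nonparametric prior into a nearly Bayes-optimal mixing density, $w_{cH}$. As in the Gaussian construction, a fixed prior gives widths of order $\sqrt{\log n/n}$, which exceeds the iterated-logarithm rate. We have not evaluated the procedures numerically.

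The proof uses both the quasi-invariance of the gamma process and the linearity of the constraint $g(Q)=0$. It does not cover Dirichlet process mixtures of kernels, or the marginal posterior of one coordinate of a nonlinear M-estimand.

---

# Supplement

Section S1 lists the standard facts we use. Section S2 proves three lemmas, and Section S3 proves the results of the main text.

## S1 Additional background

**Ville's inequality.** A nonnegative martingale with $M_0=1$ satisfies $\Pr(\sup_nM_n\ge1/\alpha)\le\alpha$.

**Gamma representation** (Ferguson, 1973). Let $Q\sim\Pi_A$ and $\xi\sim\mathrm{Gamma}(A(S),1)$ be independent. The random measure $G=\xi Q$ gives independent gamma masses to disjoint sets, with shapes given by $A$. For bounded measurable $f$ with $\inf f>-1$,
$$\mathbb E\exp\Big(-\int f\,dG\Big)=\exp\Big(-\int\log(1+f)\,dA\Big).\tag{S1}$$
Integrating out $\xi$ gives the Cifarelli–Regazzini identity
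$$\mathbb E_A\Big[\Big(1+\int f\,dQ\Big)^{-A(S)}\Big]=\exp\Big(-\int\log(1+f)\,dA\Big).\tag{S2}$$

**A determinant formula.** For $t_0,\ldots,t_d>0$,
$$\det\sum_jt_j\omega_jv_jv_j^\top=J_0\sum_j\omega_j\prod_{i\ne j}t_i.\tag{S3}$$
Indeed, the $\omega_j$ are the barycentric coordinates of $0$, so $|\det(v_i)_{i\ne j}|=d!\,\mathrm{vol}(S)\,\omega_j$. The Cauchy–Binet formula then gives (S3) up to a constant, which is identified by taking every $t_j=1$.

## S2 Secondary results

For $\lambda\in\Lambda$, let $T_\lambda Q$ be the probability measure proportional to $Q(dy)/(1+\lambda\cdot y)$. Write $Q_j=Q(\{v_j\})$ and
$$F_Q(\lambda)=\int\frac{y}{1+\lambda\cdot y}\,Q(dy),\qquad\Sigma_Q(\lambda)=\int\frac{yy^\top}{(1+\lambda\cdot y)^2}\,Q(dy).$$
The normalising constant of $T_\lambda Q$ is $1-\lambda\cdot F_Q(\lambda)>0$, so
$$g(T_\lambda Q)=\frac{F_Q(\lambda)}{1-\lambda\cdot F_Q(\lambda)}.\tag{S4}$$

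The first lemma is a form of the quasi-invariance of Tsilevich et al. (2001). We include its short proof.

**Lemma S1.** *For $\lambda\in\Lambda$ and measurable $\Psi\ge0$,*
$$\mathbb E_A[\Psi(T_\lambda Q)]=w_A(\lambda)\,\mathbb E_A\big[\Psi(Q)\,(1+\lambda\cdot g(Q))^{-A(S)}\big].$$

*Proof.* Put $h(y)=1+\lambda\cdot y$. For bounded $f\ge0$, two applications of (S1) give
$$\mathbb E\,e^{-\int(f/h)\,dG}=w_A(\lambda)\,e^{-\int\log(h+f)\,dA}=w_A(\lambda)\,\mathbb E\big[e^{-\int\lambda\cdot y\,dG}\,e^{-\int f\,dG}\big].$$
Laplace functionals determine laws. Hence the law of $G/h$ has density $w_A(\lambda)e^{-\xi\lambda\cdot g(Q)}$ with respect to the law of $G$. The normalisation of $G/h$ is $T_\lambda Q$, and integrating out $\xi$ proves the claim. ∎

**Lemma S2.** *Suppose that every $Q_j$ is positive. Then $F_Q:\Lambda\to\mathbb R^d$ is a diffeomorphism with derivative $-\Sigma_Q$. There is a constant $C$, depending only on $S$, such that*
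$$\frac1{\det\Sigma_Q(\lambda)}\le C\prod_jQ_j^{-d/(d+1)}\qquad\text{for all }\lambda\in\Lambda.$$
*For $A$ of the form (4),*
$$\mathbb E_A\prod_jQ_j^{-d/(d+1)}\le\Gamma\Big(\frac1{d+1}\Big)^{d+1}(c+1)\cdots(c+d).\tag{S5}$$

*Proof.* We have $\Sigma_Q(\lambda)\succeq\omega^2\sum_jQ_jv_jv_j^\top\succ0$. The determinant bound follows from (S3) and the arithmetic–geometric mean inequality.

For each $u\in\mathbb R^d$, the function $\lambda\mapsto\int\log(1+\lambda\cdot y)\,dQ-u\cdot\lambda$ is strictly concave. It tends to $-\infty$ at the boundary of the bounded set $\Lambda$, because $Q$ charges every vertex. It therefore has exactly one critical point, so $F_Q$ is a bijection. The inverse function theorem makes it a diffeomorphism.

Finally, the gamma representation allows a coupling in which $Q_j\ge\zeta_j$ for all $j$, where $\zeta_0,\ldots,\zeta_d$ are the first $d+1$ coordinates of a Dirichlet$(1,\ldots,1,c)$ vector. The right side of (S5) is the Dirichlet moment $\mathbb E\prod_j\zeta_j^{-d/(d+1)}$. ∎

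In particular, $\lambda_Q=F_Q^{-1}(0)$ and $D(Q)=\det\Sigma_Q(\lambda_Q)$. By (S4), $Q^*=T_{\lambda_Q}Q$ is a probability measure with mean zero.

**Lemma S3.** *Suppose that every $Q_j$ is positive. Then*

*(a) $D(Q)\le J(\lambda_Q)$, with equality if and only if $Q(V)=1$;*

*(b) $D(Q)\ge J(\lambda_Q)\,(d+1)^d\prod_jQ_j^{d/(d+1)}$;*

*(c) $D(Q)\ge J(\lambda_Q)\,\big(1+Q(S\setminus V)/\min_jQ_j\big)^{-d}$.*

*Proof.* Write $\lambda=\lambda_Q$, $h_j=1+\lambda\cdot v_j$ and $p_j=\omega_jh_j$, so that $\sum_jp_j=1$. Let $x_j(y)$ be the barycentric coordinates of $y$. They are affine and $Q^*$ has mean zero, so $\int x_j\,dQ^*=\omega_j$.

(a) For $e\in\mathbb R^d$, the Cauchy–Schwarz inequality gives
$$\frac{(e\cdot y)^2}{1+\lambda\cdot y}=\frac{\big(\sum_jx_j(y)\,e\cdot v_j\big)^2}{\sum_jx_j(y)h_j}\le\sum_jx_j(y)\frac{(e\cdot v_j)^2}{h_j}.$$
Integrating against $Q^*$ yields $\Sigma_Q(\lambda)\preceq\sum_j\omega_jv_jv_j^\top/h_j$. By (S3), the determinant of the right side is $J(\lambda)$.

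Both matrices are positive definite, so their determinants agree if and only if the matrices do. That requires equality in the display for $Q$-almost every $y$ and each coordinate vector $e$. Equality at $y$ means that $v_j/h_j$ is the same for all $j$ with $x_j(y)>0$. Distinct vertices are not positive multiples of each other, so this holds exactly when $y\in V$.

(b) Put $r_j=Q_j/p_j$. Keep only the vertices in $\Sigma_Q(\lambda)$ and apply (S3) with $t_j=r_j/h_j$. This gives
$$\frac{D(Q)}{J(\lambda)}\ge\sum_jp_j\prod_{i\ne j}r_i.\tag{S6}$$
By the arithmetic–geometric mean inequality, the right side is at least
$$(d+1)\Big(\prod_jp_j\Big)^{-(d-1)/(d+1)}\prod_jQ_j^{d/(d+1)}.$$
Now use $\prod_jp_j\le(d+1)^{-(d+1)}$.

(c) We have $p_j=\int h_jx_j(y)/(1+\lambda\cdot y)\,Q(dy)$. The integrand lies in $[0,1]$ and vanishes at the vertices other than $v_j$. Hence $p_j\le Q_j+Q(S\setminus V)$. Insert the resulting lower bound on each $r_j$ into (S6). ∎

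## S3 Proofs

### S3.1 Proof of Theorem 1

We prove a slightly stronger statement, which is needed for Theorem 4. Let $\varphi\ge0$ be bounded and continuous on $\Lambda$. Let $\Phi\ge0$ be a bounded measurable function of $Q$ that is continuous in total variation. We claim that
$$\lim_{\varepsilon\downarrow0}\frac{\mathbb E_A\big[\Phi(Q)\mathbf 1\{|g(Q)|\le\varepsilon s(Q)\}\big]}{\mathrm{vol}_\varepsilon}\int_\Lambda\varphi\,w_A\,d\lambda=\mathbb E_A\left[\frac{\varphi(\lambda_Q)\Phi(Q^*)s(Q^*)^d}{D(Q)}\right].\tag{S7}$$
To see this, we compute in two ways the expectation of
$$N_\varepsilon(Q)=\frac1{\mathrm{vol}_\varepsilon}\int_\Lambda\varphi(\lambda)\,\Phi(T_\lambda Q)\,\mathbf 1\{|g(T_\lambda Q)|\le\varepsilon s(T_\lambda Q)\}\,d\lambda.$$

First, apply Fubini's theorem and Lemma S1. Both $\Lambda$ and $s$ are bounded. So, on the event $|g(Q)|\le\varepsilon s(Q)$, we have $(1+\lambda\cdot g(Q))^{-A(S)}=1+O(\varepsilon)$ uniformly in $\lambda$ and $Q$. Thus $\mathbb E_AN_\varepsilon$ equals $1+O(\varepsilon)$ times the expression under the limit in (S7).

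Second, fix a $Q$ that charges every vertex, and substitute $\lambda=F_Q^{-1}(\varepsilon t)$. By Lemma S2 and (S4),
$$N_\varepsilon(Q)=\frac1{\mathrm{vol}_1}\int_{\mathbb R^d}\frac{\varphi(\lambda)\Phi(T_\lambda Q)}{\det\Sigma_Q(\lambda)}\,\mathbf 1\{|t|\le s(T_\lambda Q)(1-\varepsilon\lambda\cdot t)\}\,dt.$$
For $\varepsilon$ below a threshold that does not depend on $Q$, the indicator vanishes when $|t|>2\sup s$. For fixed $t$, as $\varepsilon\downarrow0$, we have $\lambda\to\lambda_Q$ and $T_\lambda Q\to Q^*$ in total variation. The integrand therefore converges whenever $|t|\ne s(Q^*)$. By Lemma S2, it is bounded by a constant times $\prod_jQ_j^{-d/(d+1)}$, which is $\Pi_A$-integrable. Dominated convergence in $(t,Q)$ shows that $\mathbb E_AN_\varepsilon$ tends to the right side of (S7). This proves the claim.

Taking $\varphi=\Phi=1$ shows that $\rho^s(A)$ exists in $(0,\infty)$. Taking $\Phi=1$ gives (5) for bounded continuous $\varphi$. Both sides of (5) integrate $\varphi$ against finite measures on $\Lambda$. These measures are therefore equal, and (5) holds for all measurable $\varphi\ge0$. ∎

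### S3.2 Proofs of Theorem 2 and Corollary 1

*Part (ii).* By (6) and Lemma S3(a), $K(A)\ge1$. Equality holds exactly when $Q(V)=1$ almost surely, that is, when $A(S\setminus V)=0$. By Lemma S3(b) and (S5),
$$K(A)\le(d+1)\,\Gamma\Big(1+\frac1{d+1}\Big)^{d+1}(c+1)\cdots(c+d).$$
The gamma factor is at most $1$, and it equals $\pi/4$ when $d=1$.

*Part (i).* Applying (6) to $A_n$ gives $K(A_n)=\rho(A_n)\,M_n\,J_0\int w_{cH}\,d\lambda$. Dividing (6) by this equation yields the equality in (7). The inequality follows from $K(A_n)\ge1$. Under (3), $M_n$ is a nonnegative martingale with $M_0=1$. Optional stopping and Ville's inequality give the remaining claims.

Corollary 1 is the case $\psi_n=Y_n-\mu$, because $\mu\in\mathcal C_{\alpha,n}$ if and only if $B_n<K(\mu)/\alpha$.

*Part (iii).* Define a law $\mathbb M$ on sequences as follows. Draw $\lambda$ from the density proportional to $w_{cH}$, then draw the scores i.i.d. from $(1+\lambda\cdot y)P^\circ(dy)$. On the first $n$ scores, $\mathbb M$ has density $M_n$ with respect to the null law.

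Under $\mathbb M$, all scores lie in $V$ and each vertex appears infinitely often. Fix such a sequence. Under $\Pi_{A_n}$, the ratio $Q(S\setminus V)/Q_j$ is a ratio of independent gamma variables. The shape of the numerator is fixed and that of the denominator diverges, so the ratio tends to zero in $L^d$. By (6) and Lemma S3(c), $K(A_n)\to1$. Hence, by (7) and bounded convergence,
$$\mathbb E[B_n]=K(A)\,\mathbb E_{\mathbb M}[1/K(A_n)]\to K(A).$$

For $u>1$, let $\tau=\inf\{n:B_n\ge u\}$. Given $\lambda\ne0$, the law of large numbers shows that $n^{-1}\log W_n$ converges uniformly near $\lambda$ to a positive function. Thus $M_n\to\infty$ and $\tau<\infty$, $\mathbb M$-almost surely. Each wealth factor is at most $1/\omega$, so
$$M_\tau\le\frac{M_{\tau-1}}\omega\le\frac{u\,K(A_{\tau-1})}{\omega K(A)}.$$
A change of measure now gives
$$u\Pr(\tau<\infty)=u\,\mathbb E_{\mathbb M}[1/M_\tau]\ge\omega K(A)\,\mathbb E_{\mathbb M}[1/K(A_{\tau-1})].$$
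Since $B_n\le K(A)\omega^{-n}$, we have $\tau\to\infty$ as $u\to\infty$. The last expectation therefore tends to one. ∎

### S3.3 Proof of Proposition 1

Let $k=A([0,1])$, and let $m$ have the prior law of the mean. Apply (S2) with $f(x)=tx$, multiply by $t^k$, and let $t\to\infty$. Monotone convergence gives
$$\mathbb E[m^{-k}]=\exp\int\log(1/x)\,A(dx)<\infty.$$

With probability $\theta^n$, the first $n$ observations all equal one. The posterior law of the mean is then that of $1-U(1-m)$, where $U\sim\mathrm{Beta}(k,n)$ is independent of $m$. Its density at $x\in(0,1)$ is
$$\frac{\Gamma(k+n)}{\Gamma(k)\Gamma(n)}\,\mathbb E\left[\frac{\mathbf 1\{m<x\}}{1-m}\Big(\frac{1-x}{1-m}\Big)^{k-1}\Big(\frac{x-m}{1-m}\Big)^{n-1}\right].$$
For $n\ge2$, this is continuous in $x$ by dominated convergence. For $m<\theta$, we have $(\theta-m)/(1-m)\le\theta e^{-(1-\theta)m}$. Hence, for a constant $C$ not depending on $n$,
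$$\theta^{-n}\rho_n(\theta)\le C\,\mathbb E\big[m^{-k}(nm)^ke^{-(1-\theta)nm}\big].$$
The right side tends to zero by dominated convergence. So, on an event of probability $\theta^n$, the prior-to-posterior ratio takes a value $u_n\le\infty$ with $u_n\theta^n\to\infty$. ∎

### S3.4 Proof of Theorem 3

*Part (i).* Since $Q^*$ has mean zero,
$$\frac{s(Q^*)}{D(Q)}=\frac{\int y^2\,dQ^*}{\int y^2(1+\lambda_Qy)^{-1}\,dQ^*}\in[h_-(\lambda_Q),\,h_+(\lambda_Q)].$$
Apply (5) to $A_n$ with $\varphi=1/h_+$ and with $\varphi=1/h_-$. As $w_{A_n}=h_-h_+w_{cH}W_n$, we obtain
$$\int_\Lambda W_nh_-w_{cH}\,d\lambda\le\frac1{\widetilde\rho(A_n)}\le\int_\Lambda W_nh_+w_{cH}\,d\lambda.$$
Multiplying by $\widetilde\rho(A)$ gives the two-sided bound, and the case $n=0$ gives $K_-\le1\le K_+$. Validity follows because $M_n^+$ is a nonnegative martingale starting at one.

*Part (ii).* Let $L(\lambda)=\int\log(1+\lambda y)\,H(dy)$, and let $v>0$ be a lower bound for $\int y^2\,dH$. Then $L(0)=0$, $L'(0)\to0$ and $L''\le-\omega^2v$. Fix a small $\varepsilon>0$. Eventually $L\le-\omega^2v\varepsilon^2/4$ on $\{|\lambda|>\varepsilon\}$, whereas $L\ge-\omega^2v\varepsilon^2/8$ on a fixed neighbourhood of zero. The probability density proportional to $w_{cH}=e^{cL}$ therefore concentrates at zero. The functions $h_\pm$ are bounded and continuous, with $h_\pm(0)=1$. Thus $K_+/K_-\to1$, and so $K_\pm\to1$.

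By part (i), it remains to bound the crossing probability from below. Define
$$N_n=\widetilde\rho(A)\int_{|\lambda|\le\varepsilon}W_nh_-w_{cH}\,d\lambda\le\widetilde B_n.$$
This is a nonnegative martingale with $N_0\le1$, and $N_0\to1$ along the sequence of priors. It satisfies $N_n\le\{1+\varepsilon(a+b)\}N_{n-1}$.

For each fixed prior, $N_n\to0$ almost surely. To see this, fix $\delta\in(0,\varepsilon)$. Jensen's inequality gives $\mathbb E\log(1\pm\delta\psi_1)<0$, so $W_n(\pm\delta)\to0$. Since $\log W_n$ is concave and vanishes at zero, $W_n\to0$ uniformly on $\{|\lambda|\ge\delta\}$. The remaining part of $N_n$ has expectation $O(\delta)$, so Fatou's lemma gives $\mathbb E[\lim_nN_n]=O(\delta)$. Now let $\delta\downarrow0$.

Let $u=K_+/\alpha$ and $\tau=\inf\{n:N_n\ge u\}$. The stopped martingale is bounded by $u\{1+\varepsilon(a+b)\}$, so
$$N_0=\mathbb E[N_\tau\mathbf 1\{\tau<\infty\}]\le u\{1+\varepsilon(a+b)\}\Pr(\tau<\infty).$$
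The lower limit of the crossing probability is therefore at least $\alpha/\{1+\varepsilon(a+b)\}$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### S3.5 Proof of Theorem 4

We argue for a general scale $s$. Let $\Pi^0$ be the law of $Q^*$ when $\Pi_A$ is reweighted by $s(Q^*)^d/D(Q)$ and normalised. It is a probability measure on the mean-zero laws on $S$.

Let $f\ge0$ be bounded and measurable on $S^n$, and set $\Phi(Q)=\int f\,dQ^{\otimes n}$. This function is continuous in total variation. By conjugacy,
$$\mathbb E_A\big[\Phi(Q)\mathbf 1\{|g|\le\varepsilon s\}\big]=\mathbb E_A\big[f(\psi_1,\ldots,\psi_n)\,\Pi_{A_n}(|g|\le\varepsilon s)\big].$$
Divide by $\mathrm{vol}_\varepsilon$ and let $\varepsilon\downarrow0$. Use (S7) with $\varphi=1$ on the left and Fatou's lemma on the right. This gives
$$\mathbb E_A\left[f(\psi_1,\ldots,\psi_n)\frac{\rho^s(A_n)}{\rho^s(A)}\right]\le\int\mathbb E_P[f]\,\Pi^0(dP),$$
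where $\mathbb E_P$ denotes expectation for i.i.d. scores from $P$. Monotone convergence removes the boundedness of $f$.

Take $f=E_n\mathbf 1\{\tau=n\}$ and sum over $n$. The right side becomes $\int\mathbb E_P[E_\tau\mathbf 1\{\tau<\infty\}]\,\Pi^0(dP)\le1$. The logarithmic bound follows from Jensen's inequality. ∎

### S3.6 Proof of Theorem 5

We work on the almost sure event on which the empirical distribution converges weakly to the law of $Y_1$. Constants may depend on this law and on the prior, but not on $\theta$ or $n$.

*Values near the sample mean.* Take any sequence $\theta=\theta_n$ for which $z_n=\overline Y_n-\theta$ satisfies $z_n^2\le3\log n/n$. Put $s_n^2=n^{-1}\sum_i(Y_i-\theta)^2$, so that $s_n^2=\widehat\sigma_n^2+O(\log n/n)$. For $|\lambda|\le n^{-2/5}$, uniformly,
$$\log W_n(\lambda)=n\lambda z_n-\tfrac12n\lambda^2s_n^2+O(n^{-1/5}),\qquad w_A(\lambda)=1+o(1).$$
At $\lambda=\pm n^{-2/5}$, we eventually have $\log W_n\le-\sigma^2n^{1/5}/4$. By concavity, the same bound holds further from zero. Both $\Lambda$ and $w_A$ stay bounded as $\theta\to\mu$. A Gaussian integral then gives
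$$\int_\Lambda W_nw_A\,d\lambda=(1+o(1))\sqrt{\frac{2\pi}{n\sigma^2}}\exp\Big(\frac{nz_n^2}{2\widehat\sigma_n^2}\Big).\tag{S8}$$

Under $\Pi_{A_n}$, the variables $g(Q)$ and $\int y^2\,dQ$ have variances $O(1/n)$, and their means tend to $0$ and $\sigma^2$. Also, $g(Q)=\lambda_Q\int y^2\,dQ^*$ and $\int y^2\,dQ^*\ge\omega\int y^2\,dQ$, where $\omega=\min(\theta,1-\theta)$. Hence $\lambda_Q\to0$ in posterior probability, and both $D(Q)$ and $\mathrm{var}(Q^*)$ tend to $\sigma^2$.

For uniform integrability, choose $\delta>0$ with $\Pr(|Y_1-\mu|>2\delta)>0$. Then $D(Q)\ge\omega^2\delta^2\,Q(|y|>\delta)$. The last factor is a possibly degenerate Beta variable whose parameters sum to $n+O(1)$, and whose first parameter is eventually at least a fixed fraction of $n$. Its negative second moment therefore stays bounded. It follows that
$$\mathbb E_{A_n}[1/D(Q)]\to\sigma^{-2},\qquad\mathbb E_{A_n}[\mathrm{var}(Q^*)/D(Q)]\to1.$$
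Combining this with (S8) and with (5) for $\varphi=1$, we obtain
$$\rho_n(\theta)=(1+o(1))\sqrt{\frac n{2\pi\sigma^2}}\exp\Big(-\frac{nz_n^2}{2\widehat\sigma_n^2}\Big),\qquad\widetilde\rho_n(\theta)=(1+o(1))\,\sigma^2\rho_n(\theta).$$
These estimates are uniform over the region, because the sequence $\theta_n$ was arbitrary. The functions $Z$ and $\widetilde Z$ are positive and continuous on $(0,1)$, by dominated convergence in the variable $p$ of (8). Solving $\rho_nZ>\alpha$ and $\widetilde\rho_n\widetilde Z>\alpha$ gives the stated inclusions within this region. The region eventually contains the stated intervals, since $\sigma^2\le1/4$.

*Other values.* We show that every $\theta\in(0,1)$ with $(\overline Y_n-\theta)^2>3\log n/n$ is eventually excluded. In the variable $p$, the integrand of (8) is at least $\min(p,1-p)^c$ times its supremum. So the mixing density of $M_n$ is at least $\min(p,1-p)^c$.

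Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Concavity of the logarithm gives
$$W_n\ge\exp\{n\,\mathrm{kl}(\overline Y_n,\theta)-n\,\mathrm{kl}(\overline Y_n,p)\}.$$
Integrating over $|p-\overline Y_n|\le1/n$ yields $M_n\ge e^{n\,\mathrm{kl}(\overline Y_n,\theta)}/(Cn)$ for large $n$. By (6) and Theorem 2(ii),
$$\rho_n(\theta)Z(\theta)=\frac{K(A_n)}{M_n}\le Cn^2e^{-n\,\mathrm{kl}(\overline Y_n,\theta)}.$$

For the standardised version, $\mathrm{var}(Q)\le1$ gives $\widetilde\rho_n\le\rho_n$, and $h_+\le1/\{\theta(1-\theta)\}$ gives $\widetilde Z\le Z/\{\theta(1-\theta)\}^2$. Moreover,
$$\mathrm{kl}(\overline Y_n,\theta)\ge\min(\overline Y_n,1-\overline Y_n)\log\frac1{\theta(1-\theta)}-\log2,$$
so $\{\theta(1-\theta)\}^{-2}\le Ce^{n\,\mathrm{kl}(\overline Y_n,\theta)/2}$ for large $n$. By Pinsker's inequality, both $\rho_nZ$ and $\widetilde\rho_n\widetilde Z$ are then at most
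$$Cn^2e^{-n(\overline Y_n-\theta)^2}\le C/n,$$
which is eventually below $\alpha$. ∎

### S3.7 Proof of Proposition 2

Let $\mathcal F_0$ be generated by the pilot sample. Let $\mathcal F_n$ also contain the first $n$ labelled pairs and the first $n$ unlabelled blocks. Given $\mathcal F_{n-1}$, the quantities $f_n$, $\gamma_n$ and $R_n$ are fixed, and the next pair and block are fresh draws from their population laws.

The term in braces in $\psi_{\theta^\star,n}$ therefore has conditional mean zero. The first term has conditional mean $\mathbb E[\ell'_{\theta^\star}(X,Y)]=0$. Thus (3) holds at $\theta^\star$. The base measure $A_{\theta^\star}$ is $\mathcal F_0$-measurable, so Theorems 2(i) and 3(i) apply conditionally on $\mathcal F_0$. ∎
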